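\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\oB}{\overline{B}}
\DeclareMathOperator{\Flow}{Flow}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inter}{int}

\title{Generation by Two Autonomous Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, in every dimension, each element of the identity component of the group of compactly supported smooth diffeomorphisms of $(0,1)^d$ is exactly a composition of two smooth autonomous flows. This replaces the unspecified constant $I_d$ of Rouhvarzi and Kratsios by its optimal value, and it implies that every element of this group is a single commutator. We also determine how many autonomous ReLU Neural ODEs are needed to approximate all compactly supported homeomorphisms: one for $d=1$, two for $d=2,3$ and $d\ge5$, while no number suffices for $d=4$. With $P$ parameters, two Neural ODEs approximate compactly supported $C^r$-diffeomorphisms at rate $\mathcal O(P^{-s})$ for every $s<2r/d$. On the closed cube, where the earlier result gave the rate $\mathcal O(P^{-1/d})$ and no bound on the number of flows, two Neural ODEs approximate smooth diffeomorphisms isotopic to the identity at rate $\mathcal O(P^{-s})$ for every $s>0$.
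\end{abstract}

\noindent\textbf{Keywords:} Autonomous Flow; Neural ODEs; Universal Approximation; Diffeomorphism Groups; Commutator Width.

\noindent\textbf{MSC (2020):} 41A30, 41A25, 58D05, 57S05, 37C10.

\tableofcontents

\section{Introduction}

Stationary velocity fields are a standard way of parametrizing invertible maps, both in image registration and in Neural ODEs~\cite{Chen}. A Lipschitz vector field $V$ determines the Cauchy problem
\[
\dot x_t=V(x_t),\qquad x_0=x,
\]
and we call the time-one map $\Flow(V)$ of this problem an \emph{autonomous flow}.

A single autonomous flow is a rigid object. Bonomo and Varandas~\cite{BV} proved that such maps are nowhere dense among the homeomorphisms of a compact manifold of dimension at least two. Liu, L\"u and Zuazua~\cite{LLZ} recently showed that one flow interpolates any injective finite data set when $d\ge2$, but can never exchange and compress two balls.

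Compositions behave differently. By Thurston's theorem~\cite{Thurston}, flows generate the identity component of the group of compactly supported diffeomorphisms, and Teshima et al.~\cite{Teshima} obtained universality of Neural ODEs along these lines, with no control on the number of factors. The work closest to ours is that of Rouhvarzi and Kratsios~\cite{RK}. From the boundedness theorem of Burago, Ivanov and Polterovich~\cite{BIP} they deduced that some number $I_d$ of flows, depending only on $d$, represents every element of this identity component on $(0,1)^d$. They concluded that $I_d$ Neural ODEs are universal for compactly supported homeomorphisms when $d\ge5$. They give no value for $I_d$, and they leave open whether any such constant exists on the closed cube.

\begin{center}
\fbox{\textbf{Question.} \emph{How many autonomous flows are really needed?}}
\end{center}

The corresponding word length is called the flow length in the problem list~\cite{NY}, where it appears next to the commutator length. On Euclidean space, the displacement method of~\cite{BIP,Tsuboi08} bounds the commutator length by two. Applied to a product of flows, the same method (\cite[Lemma~2.6]{BIP}) would bound the flow length by three. Single commutators are known to suffice for the orientation-preserving \emph{homeomorphisms} of spheres~\cite{Tsuboi13} and of Euclidean space~\cite{BhatVlamis}. We are not aware of an earlier factorization of compactly supported diffeomorphisms into two flows, or into one commutator.

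As in~\cite{Tsuboi13,BhatVlamis}, we look for a map that is conjugate to its own product with the target $f$. The new step is to make $f$ a translation on a ball, and to design a flow $T$ such that $fT=T^{-2}$ on a smaller ball. There, each orbit of $T$ splits into two interlaced orbits of $fT$. A perturbation can then cancel along the orbits of $fT$ while contributing a prescribed product of commutators along the orbits of $T$. This is what removes the third flow.

\subsection{Main Contributions}

\subsubsection{Compactly Supported}

The main result (Theorem~\ref{thm:exact}) is that the optimal constant is $I_d=2$ for every $d\ge1$. Both vector fields are, up to sign and a change of coordinates, one explicit field. The commutator width of the group is therefore one (Corollary~\ref{cor:comm}).

The quantitative result (Theorem~\ref{thm:rate}) attains with two Neural ODEs every polynomial rate for smooth targets, as~\cite{RK} does with $I_d$. It also covers targets of finite smoothness, and it needs no isotopy assumption.

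The qualitative result (Theorem~\ref{thm:homeo}) gives, in every dimension, the least number of Neural ODEs that is universal for homeomorphisms. The lower bounds are Theorem~\ref{thm:one}, which strengthens the meagreness in~\cite{RK} to nowhere density, and Theorem~\ref{thm:four}, which concerns $d=4$.

\subsubsection{Defined on the Cube}

Theorem~\ref{thm:cube} shows that two Neural ODEs are universal for diffeomorphisms of the cube isotopic to the identity. It also improves the rate $\mathcal O(P^{-1/d})$ of~\cite{RK} to every polynomial rate.

\section{Preliminaries}

\subsection{Background}

The \emph{support} of a homeomorphism $f$ is the closure of $\{x:f(x)\ne x\}$. For an open set $U\subseteq\R^d$, let $G(U)$ be the group of smooth diffeomorphisms of $\R^d$ that are joined to the identity by a smooth isotopy supported in a compact subset of $U$. This is the identity component to which the theorems of~\cite{Thurston,BIP} apply. It contains all compositions of flows of smooth fields compactly supported in $U$, so it is the largest class for which an exact factorization can hold.

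For a diffeomorphism $h$ we have $hG(U)h^{-1}=G(h(U))$ and $\Flow(h_*V)=h\Flow(V)h^{-1}$, where $h_*V$ is the push-forward. Maps with disjoint supports commute.

\subsection{Notation}

\subsubsection{General Notation}
\begin{itemize}
\item $\Omega=(0,1)^d$, $Q=[0,1]^d$ and $Q_\mu=[\mu,1-\mu]^d$. The open ball of radius $R$ about $0$ is $B_R$.
\item $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the supremum norm, and $\|\cdot\|_{C^k}$ is the largest supremum norm of a partial derivative of order at most $k$.
\item Juxtaposition of maps is composition, and $[f,g]=fgf^{-1}g^{-1}$.
\item $\cH$ is the group of homeomorphisms of $\R^d$ with compact support in $\Omega$, with the distance $\|f-g\|$.
\item A field $V$ on $Q$ is \emph{tangent} if $V_i(x)=0$ whenever $x_i\in\{0,1\}$. A tangent Lipschitz field generates a flow of homeomorphisms of $Q$.
\end{itemize}

\subsubsection{Neural ODEs}

An \emph{MLP} is an alternating composition of affine maps and the componentwise ReLU $\sigma(u)=\max\{u,0\}$. Its \emph{parameters} are all its weights and biases; as in~\cite{RK}, their magnitude is not restricted. A \emph{Neural ODE} is a map $\Flow(\Phi)$, where $\Phi:\R^d\to\R^d$ is an MLP. We say that it is supported in $\Omega$ if $\Phi$ vanishes outside a compact subset of $\Omega$.

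\section{First Case: Compactly Supported on $(0,1)^d$}

\subsection{Negative Results}

The obstruction in the first theorem is the one used in~\cite{BV} and \cite[Theorem~2.7]{LLZ}. We add only that it can be inserted away from the support of any given map.

\begin{theorem}[One Flow Is Not Enough]\label{thm:one}
For $d\ge2$, the elements of $\cH$ that are time-one maps of continuous flows are nowhere dense in $\cH$. Their closure does not contain $G(\Omega)$.
\end{theorem}

\begin{proof}
For a closed ball $D\subset\Omega$, consider the following open condition on $g\in\cH$:
\begin{equation}\label{eq:obstruction}
g(D)\cap D=\emptyset,\qquad g^2(D)\subset\inter D .
\end{equation}
Under this condition $g^2$ has a fixed point $x\in D$, by Brouwer's theorem. If $g$ were the time-one map of a flow, the trajectory from $x$ to $g(x)\notin D$ would consist of fixed points of $g^2$. It would meet $\partial D$, contradicting~\eqref{eq:obstruction}.

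Given $f\in\cH$, take an open ball $B\subset\Omega\setminus\supp f$. Let $\rho\in G(B)$ be a rotation by $\pi$ in a coordinate plane on a smaller concentric ball $B'$. Choose an open ball $D'\subset B'$ with $\rho(D')\cap D'=\emptyset$, a closed ball $D\subset D'$, and $v\in G(D')$ with $v(D)\subset\inter D$. Then $g=f\rho v$ satisfies $g(D)\subset\rho(D')$ and $g^2=v$ on $D$, so~\eqref{eq:obstruction} holds. Moreover $\|g-f\|\le\operatorname{diam}B$, which is as small as we wish. For $f=\id$ we have $g\in G(\Omega)$.
\end{proof}

\begin{theorem}[No Number of Flows Is Enough in Dimension Four]\label{thm:four}
For $d=4$, the set of all finite compositions of flows of Lipschitz fields compactly supported in $\Omega$ is nowhere dense in $\cH$.
\end{theorem}

\begin{proof}
Let $\Gamma\subseteq\cH$ consist of the uniform limits of smooth diffeomorphisms of $\R^4$. Elements of $\cH$ are uniformly continuous, so $\Gamma$ is a closed subgroup. It contains every flow in the statement, by mollification of the field and Gr\"onwall's inequality. Conjugating the map of Lemma~\ref{lem:wild} by homotheties gives $f_n\in\cH\setminus\Gamma$ with $f_n\to\id$. For each $g\in\Gamma$ we then have $f_ng\notin\Gamma$ and $f_ng\to g$. Hence $\Gamma$ has empty interior.
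\end{proof}

\subsection{Positive Results}

\subsubsection{Quantitative Results}

\begin{theorem}[Composition of Two Flows for Diffeomorphisms]\label{thm:exact}
For every $d\ge1$ there is a smooth vector field $X$, compactly supported in $\Omega$, with the following property. For every $\varphi\in G(\Omega)$ there are $a,b\in G(\Omega)$ such that
\[
\varphi=\Flow(a_*X)\circ\Flow(-b_*X).
\]
In every dimension, some element of $G(\Omega)$ is not the flow of a single smooth field.
\end{theorem}

\begin{proof}
The last assertion follows from Theorem~\ref{thm:one} for $d\ge2$ and from Lemma~\ref{lem:mather} for $d=1$.

Since $\Omega$ is diffeomorphic to $\R^d$, we may work in $G=G(\R^d)$. Put $\tau(x)=x+3e_1$, and take $X$, $T=\Flow(X)$, $q$ and $m$ from Lemma~\ref{lem:model}. We must write each $f\in G$ as
\begin{equation}\label{eq:goal}
f=(aTa^{-1})(bTb^{-1})^{-1},\qquad a,b\in G.
\end{equation}
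The set of such products contains $\id$ and is invariant under conjugation and inversion. By Lemma~\ref{lem:normal} we may therefore assume that $f\in G(B_{20})$ and that $f=\tau$ on $\oB_{11}$.

Put $S=fT$. By Lemma~\ref{lem:model}(b), $S=\tau T$ on $\oB_{20}$ and $S(\oB_{20})\subset\oB_{14}$. By part~(a) of that lemma,
\begin{equation}\label{eq:square}
S(x)=x+2e_1=T^{-2}(x)\qquad\text{for }x\in B_5 .
\end{equation}
By part~(d), there is an open ball $U$ about $q$ such that the sets $U_j=T^j(U)$, $0\le j\le m+7$, are pairwise disjoint and $U_m,\dots,U_{m+7}\subset B_5$. For $u\in G(U)$ write $u^{(j)}=T^juT^{-j}\in G(U_j)$.

\emph{Step 1: a small copy of $f$.} By part~(c) there is $n\ge1$ with $S^n(B_{20})\subset U$. Hence $\hat f=S^nfS^{-n}$ lies in $G(U)$. Put $S_1=S\hat f^{-1}$. Since $f^{-1}S=T$,
\begin{equation}\label{eq:S1}
S_1=S^{n+1}f^{-1}S^{-n}=S^{n+1}TS^{-(n+1)} .
\end{equation}
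The map $\hat f$ is the identity on $U_j$ for $1\le j\le m+7$. By~\eqref{eq:square}, $S_1$ therefore agrees with $T^{-2}$ on $U_m,\dots,U_{m+7}$, and so
\begin{equation}\label{eq:shift}
S_1^{-1}u^{(j)}S_1=u^{(j+2)}\qquad\text{for }u\in G(U),\ m\le j\le m+5 .
\end{equation}

\emph{Step 2: the interlaced perturbation.} By Lemma~\ref{lem:BIP}, $\hat f=[\alpha_1,\beta_1][\alpha_2,\beta_2]$ with $\alpha_i,\beta_i\in G(U)$. Define
\[
c=\beta_2^{(m)}\,\alpha_2^{(m+1)}\,\beta_1^{(m+4)}\,\alpha_1^{(m+5)},
\qquad g=S_1^{-1}cS_1c^{-1}.
\]
By~\eqref{eq:shift}, $g=\prod_{j=m}^{m+7}g_j^{(j)}$, where
\[
(g_{m+7},g_{m+6},\dots,g_m)
=(\alpha_1,\beta_1,\alpha_1^{-1},\beta_1^{-1},\alpha_2,\beta_2,\alpha_2^{-1},\beta_2^{-1}).
\]
In particular $g_{m+7}\cdots g_m=\hat f$.

\emph{Step 3: both factors are conjugate to $T$.} Set $g_0=\hat f^{-1}$, and $g_j=\id$ for $0<j<m$. Then $g_{m+7}\cdots g_0=\id$, so Lemma~\ref{lem:telescope} gives $b\in G$ with $T\hat f^{-1}g=bTb^{-1}$. Using $fT\hat f^{-1}=S_1$, the definition of $g$, and~\eqref{eq:S1}, we obtain
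\[
f\,(bTb^{-1})=S_1g=cS_1c^{-1}=aTa^{-1},\qquad a=cS^{n+1}.
\]
This is~\eqref{eq:goal}.
\end{proof}

\begin{corollary}[Commutator Width One]\label{cor:comm}
For every $d\ge1$, each element of $G(\R^d)$ is a commutator of two elements of $G(\R^d)$.
\end{corollary}

\begin{proof}
The right side of~\eqref{eq:goal} equals $[ab^{-1},\,bTb^{-1}]$.
\end{proof}

Theorem~\ref{thm:exact} gives no bounds on the two fields. To obtain rates with controlled constants we use an approximate factorization instead: if a flow $E$ shrinks the support of $\varphi$ to a tiny set, then $(\varphi E\varphi^{-1})E^{-1}$ is close to $\varphi$. This is a truncated form of a commutator trick that goes back to Anderson~\cite{Anderson}.

\begin{theorem}[Universal Approximation by Two Neural ODEs]\label{thm:rate}
Let $d,r\ge1$ be integers, $0<\mu<1/6$ and $0<s<2r/d$. Let $\varphi$ be a $C^r$-diffeomorphism of $\R^d$ supported in $Q_{3\mu}$. There are $C$ and $P_0$ such that for every $P\ge P_0$ there exist MLPs $\Phi_1,\Phi_2$, vanishing outside $Q_\mu$ and with at most $P$ parameters each, such that
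\[
\|\varphi-\Flow(\Phi_2)\circ\Flow(\Phi_1)\|\le CP^{-s}.
\]
The field $\Phi_1$ depends only on $d,r,\mu,s,P$. If $r\ge2$, then $C$ and $P_0$ depend on $\varphi$ only through upper bounds for $\|\varphi-\id\|_{C^r}$ and $\Lip(\varphi^{-1})$.
\end{theorem}

\begin{proof}
Put $g=\varphi^{-1}$, $\eta=P^{-s/r}$ and $t=s\log P$. Fix $\rho\in C_c^\infty(B_1)$ with integral one whose moments of orders $1,\dots,r-1$ vanish. Let $h=\id+(g-\id)*\rho_\eta$, where $\rho_\eta=\eta^{-d}\rho(\cdot/\eta)$. For $\eta\le\mu$, the map $h$ is the identity outside $Q_{2\mu}$. Taylor's formula and differentiation of the kernel give
\[
\|h-g\|\le C\eta^r,\qquad \|D^{j+1}h\|\le C_j\eta^{-j}\quad(j\ge0).
\]
Moreover $\|Dh-Dg\|\to0$, and $\|Dh-Dg\|\le C\eta$ if $r\ge2$. So for large $P$ the map $h\varphi-\id=(h-g)\circ\varphi$ is $\frac12$-Lipschitz. Then $h$ is a smooth diffeomorphism, and $h$ and $h^{-1}$ are $M$-Lipschitz with $M$ independent of $P$. Also
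\begin{equation}\label{eq:inverse}
\|\varphi-h^{-1}\|=\|\varphi h-\varphi g\|\le\Lip(\varphi)\|h-g\|\le CP^{-s}.
\end{equation}

Let $o$ be the centre of $Q$. Fix a smooth field $Y$, vanishing outside $Q_\mu$, with $Y(x)=o-x$ on $Q_{2\mu}$, and put $L=\Lip(Y)\ge1$. Its time-$t$ map $E_t$ satisfies $E_t(x)=o+e^{-t}(x-o)$ on $Q_{2\mu}$. Every homeomorphism $h$ supported in $Q_{2\mu}$ preserves that cube, and therefore
\begin{equation}\label{eq:shrink}
\|E_th-E_t\|\le\sqrt d\,e^{-t}.
\end{equation}

The field $V=(Dh)^{-1}(Y\circ h)$ vanishes outside $Q_\mu$. Since $\|(Dh)^{-1}\|\le M$, the chain rule gives $\|V\|_{C^k}\le C_k\eta^{-k}$ for every $k$. Lemma~\ref{lem:net} provides MLPs $W_1,W_2$, vanishing outside $Q_\mu$ and with at most $P$ parameters each, which approximate $Y$ and $V$ respectively within
\[
\delta=C_k\big(P^{s/r-2/d}(\log P)^{2/d}\big)^k .
\]
As $s/r<2/d$, we can fix $k=k(d,r,\mu,s)$ such that $\delta e^{2Lt}=\delta P^{2Ls}\le CP^{-s}$. Take $\Phi_1=-tW_1$ and $\Phi_2=tW_2$, and combine Lemma~\ref{lem:transfer} with~\eqref{eq:inverse} and~\eqref{eq:shrink}.

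For $r\ge2$, the constants above involve $\varphi$ only through $\Lip(\varphi)$ and $\|g-\id\|_{C^r}$. Both are bounded in terms of the two quantities in the statement.
\end{proof}

\subsubsection{Qualitative Result}

Let $N_d$ be the least $I$ such that compositions of $I$ Neural ODEs supported in $\Omega$ are dense in $\cH$. Put $N_d=\infty$ if there is no such $I$.

\begin{theorem}[Optimal Number of Neural ODEs for Homeomorphisms]\label{thm:homeo}
\[
N_d=\begin{cases}1,&d=1,\\ 2,&d\in\{2,3\}\text{ or }d\ge5,\\ \infty,&d=4.\end{cases}
\]
\end{theorem}

\begin{proof}
The lower bounds are Theorems~\ref{thm:one} and~\ref{thm:four}. By Lemma~\ref{lem:net} and Gr\"onwall's inequality, it suffices to prove the upper bounds with smooth fields compactly supported in $\Omega$ in place of MLPs.

Let $d\ne4$, and let $\varphi\in\cH$ be supported in $Q_{3\mu}$. Take $Y$ and $E_t$ from the preceding proof. Applying~\eqref{eq:shrink} to $\varphi^{-1}$ shows that $E_t\varphi^{-1}E_{-t}\to\id$ uniformly. Hence
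\[
(\varphi E_t\varphi^{-1})\circ\Flow(-tY)\longrightarrow\varphi\qquad\text{uniformly as }t\to\infty .
\]
It remains to approximate $\varphi E_t\varphi^{-1}$, for fixed $t$, by one smooth flow. Regard $\varphi$ as a homeomorphism of the sphere $\R^d\cup\{\infty\}$. It is isotopic to the identity by Alexander's trick, so by Lemma~\ref{lem:smoothing} it is a uniform limit of smooth diffeomorphisms $g_n$ of the sphere. Since $\varphi(Q_\mu)=Q_\mu$, the smooth field $(g_n)_*(tY)$ vanishes outside $Q_{\mu/2}$ for large $n$. Its flow is $g_nE_tg_n^{-1}$, which converges uniformly to $\varphi E_t\varphi^{-1}$. Thus $N_d\le2$.

Let $d=1$ and $\varepsilon>0$. Replace $\varphi$ by the identity on each component of $\{x:\varphi(x)\ne x\}$ of length less than $\varepsilon$. This changes $\varphi$ by at most $\varepsilon$ and leaves finitely many components. On each of them, say $J$, there is a homeomorphism $h:\R\to J$ with $\varphi(h(u))=h(u+1)$. Let $\chi_n\in C_c^\infty(\R)$ equal one on $[-n,n]$. The monotone maps $\Flow(\chi_n)$ converge pointwise to $u\mapsto u+1$, hence uniformly on the compact interval $[-\infty,\infty]$. Also, $h$ is a uniform limit of smooth diffeomorphisms $\tilde h:\R\to J$. So $\varphi|_J$ is a uniform limit of flows of smooth fields $\tilde h_*\chi_n$ compactly supported in $J$. Adding these fields over the components gives $N_1=1$.
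\end{proof}

\section{Second Case: Defined on $[0,1]^d$}

\subsection{Negative Result}

The argument following~\eqref{eq:obstruction} applies equally to flows on $Q$. For $d\ge2$, the map $\rho v\in G(\Omega)$ constructed there is thus at positive distance from all single flows on $Q$. The number two in the next theorem is therefore optimal for $d\ge2$.

\subsection{Positive Result}

A diffeomorphism of $Q$ permutes the facets. If it is isotopic to the identity through diffeomorphisms, it maps each facet onto itself, and this is all that we assume.

\begin{theorem}[Universal Approximation by Two Neural ODEs on the Cube]\label{thm:cube}
Let $d\ge1$ and $s>0$, and let $\varphi$ be a smooth diffeomorphism of $Q$ that maps each facet onto itself. There is $C$ such that for all large $P$ there exist tangent MLPs $\Phi_1,\Phi_2$, with at most $P$ parameters each, such that
\[
\sup_{x\in Q}\big|\varphi(x)-\Flow(\Phi_2)\circ\Flow(\Phi_1)(x)\big|\le CP^{-s}.
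\]
\end{theorem}

\begin{proof}
Put $\varepsilon=P^{-s}$ and $t=3\log(1/\varepsilon)$. Apply Lemma~\ref{lem:collar} to $g=\varphi^{-1}$ and use its notation. As in~\eqref{eq:inverse}, $\|\varphi-h^{-1}\|\le C\varepsilon$.

Let $Y_i(x)=x_i(1-x_i)(1-2x_i)$. This field is tangent and $1$-Lipschitz on $Q$, and its time-$t$ map $E_t$ acts on each coordinate separately. Along solutions of $\dot u=u(1-u)(1-2u)$ in $(0,1)$, the quantity $R=(u-\frac12)^2/(u(1-u))$ satisfies $\dot R=-R$. Consequently
\begin{equation}\label{eq:logistic}
u(0)\in[\nu,1-\nu]\quad\Longrightarrow\quad |u(t)-\tfrac12|\le(e^{-t}/\nu)^{1/2}.
\end{equation}
Fix $x\in Q$ and $i$. If $x_i\notin[\lambda\varepsilon,1-\lambda\varepsilon]$, then $h_i(x)=x_i$. Otherwise both $x_i$ and $h_i(x)$ lie in $[\nu,1-\nu]$ with $\nu=\lambda\varepsilon/M$, because $h^{-1}$ is $M$-Lipschitz and preserves each facet. By~\eqref{eq:logistic} and the choice of $t$, we get $\|E_th-E_t\|\le C\varepsilon$.

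The smooth field $V=(Dh)^{-1}(Y\circ h)$ is tangent. Indeed, when $x_i\in\{0,1\}$ the $i$th row of $Dh(x)$ is $e_i^\top$, so $V_i(x)=Y_i(h(x))=0$. Choose $\vartheta\in C^\infty(\R)$ with $\vartheta(u)=1/u$ for $u\ge c$. By Cramer's rule,
\[
V(x)=F(x,z^\varepsilon(x)),\qquad F=\vartheta(\det J)\,\operatorname{adj}(J)\,(Y\circ H).
\]
The map $F$ is smooth on $[0,1]^{2d}$ and does not depend on $\varepsilon$. The map $x\mapsto(x,z^\varepsilon(x))$ is an MLP whose size depends only on $d$. For every $k$, Lemma~\ref{lem:net} thus provides tangent MLPs $W_1,W_2$, with at most $P$ parameters each, which approximate $Y$ and $V$ within $\delta=C_k(P/\log P)^{-k/d}$. Fix $k>7sd$, so that $\delta e^{2t}=\delta P^{6s}\le CP^{-s}$. Lemma~\ref{lem:transfer} now gives the claim, with $\Phi_1=-tW_1$ and $\Phi_2=tW_2$.
\end{proof}

\section{Comparison of Domains}

\paragraph{Negative Results.} On both domains one flow fails for $d\ge2$, and for the same local reason. The failure in dimension four has a different source, namely the difference between topological and smooth maps, and it does not affect differentiable targets.

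\paragraph{Positive Results.} On both domains two Neural ODEs approximate smooth targets at every polynomial rate. Under compact support there is also an exact factorization into two smooth flows. On the closed cube our bound concerns approximation only, and we do not prove a uniform bound for exact factorizations there. Our optimality statements concern the number of flows; we prove no lower bounds in terms of $P$.

\appendix

\section{Negative Result Lemmas for the Compactly Supported Case}

The failure of smooth approximation in dimension four is a known phenomenon; see Donaldson and Sullivan~\cite{DS}. We derive the compactly supported form that we need from three published results.
\begin{enumerate}
\item[(T1)] Some open subset of the standard $\R^4$ is homeomorphic, but not diffeomorphic, to $\R^4$~\cite{DF}.
\item[(T2)] If $\Theta:\R^4\to\R^4$ is an orientation-preserving topological embedding and $D$ is a closed ball, then $\Theta|_D$ extends to a compactly supported homeomorphism of $\R^4$. This is a case of \cite[Theorem~1.9]{GGH}, and it rests on Quinn's work~\cite{Quinn}.
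\item[(T3)] A smooth manifold in which every compact set lies in an open set diffeomorphic to $\R^n$ is diffeomorphic to $\R^n$ (Brown and Stallings; see \cite[Lemma~3]{Milnor}).
\end{enumerate}

\begin{lemma}\label{lem:wild}
Some compactly supported homeomorphism of $\R^4$ is not a uniform limit of smooth diffeomorphisms of $\R^4$.
\end{lemma}

\begin{proof}
Suppose otherwise. Let $\mathcal R\subset\R^4$ be as in (T1), and let $\Theta:\R^4\to\mathcal R$ be a homeomorphism. After precomposing with a reflection if necessary, $\Theta$ preserves orientation. Given a compact set $K\subset\mathcal R$, choose an open ball $B\supset\Theta^{-1}(K)$. By (T2) there is a compactly supported homeomorphism $f$ equal to $\Theta$ on $\oB$. Let $g_n\to f$ uniformly, with $g_n$ smooth diffeomorphisms. Then also $\|g_n^{-1}-f^{-1}\|=\|f^{-1}f-f^{-1}g_n\|\to0$. For large $n$ we have $g_n(\oB)\subset\mathcal R$ and $g_n^{-1}(K)\subset B$, so $K\subset g_n(B)\subset\mathcal R$. By (T3), $\mathcal R$ is diffeomorphic to $\R^4$, a contradiction.
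\end{proof}

The next example is classical. It is an instance of Mather's invariant~\cite{Mather}.

\begin{lemma}\label{lem:mather}
Some element of $G(\R)$ is not the flow of a smooth vector field.
\end{lemma}

\begin{proof}
Let $Z\in C_c^\infty(\R)$ be positive on $(0,1)$, equal to $x$ near $0$, and equal to $1-x$ near $1$. Put $F=\Flow(Z)$ and $p=F(\frac12)$, and take $u\ne\id$ in $G((\frac12,p))$. Suppose that $Fu=\Flow(W)$ with $W$ smooth, so that $W$ is invariant under $Fu$. Near $0$ this gives $W(x)=e^nW(e^{-n}x)$ for all $n\ge0$. Hence $W$ is linear near $0$, and its time-one map forces $W=Z$ there. In the same way $W=Z$ near $1$. Since $Fu=F$ outside $(\frac12,p)$, invariance propagates the equality $W=Z$ forward to $(0,p]$ and backward to $[p,1)$. Thus $Fu=F$ on $(0,1)$, a contradiction.
\end{proof}

\section{Positive Result Lemmas for the Compactly Supported Case}

\subsection{Qualitative Part}

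\begin{lemma}[{Munkres~\cite{Munkres} for $d\le3$; M\"uller~\cite[Theorem~1]{Muller} for $d\ge5$}]\label{lem:smoothing}
If $d\ne4$, every homeomorphism of the $d$-sphere that is isotopic to the identity is a uniform limit of smooth diffeomorphisms.
\end{lemma}

\subsection{Quantitative Part}

\subsubsection{From Vector Fields to Flows}

Lu, Shen, Yang and Zhang \cite[Theorem~1.1]{Lu} prove the following. For $f\in C^k([0,1]^n)$ and integers $N,K\ge1$, there is an MLP of width at most $C(N+2)\log_2(8N)$ and depth at most $C(K+2)\log_2(4K)+2n$ whose uniform distance from $f$ is at most $C\|f\|_{C^k}(NK)^{-2k/n}$. Here $C$ depends only on $k$ and $n$. We combine this with the clipping device of~\cite{RK}.

\begin{lemma}[Approximation of Tangent Fields]\label{lem:net}
Let $k\ge1$, and let $V=F\circ\zeta$ be a tangent field on $Q$, where $\zeta:Q\to[0,1]^n$ is given by an MLP and $F\in C^k([0,1]^n;\R^d)$. For $P\ge P_0$ there is a tangent MLP $W$ with at most $P$ parameters such that, on $Q$,
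\[
\|W-V\|\le C\|F\|_{C^k}(P/\log P)^{-2k/n}.
\]
Here $C$ and $P_0$ depend only on $d,n,k$ and the size of $\zeta$. If $V$ vanishes outside $Q_\mu$ for some $\mu>0$, then $W$ can be chosen to vanish on $\R^d\setminus Q_\mu$.
\end{lemma}

\begin{proof}
Apply the quoted theorem with $N=1$ to each component of $F$, and precompose with $\zeta$. This gives an MLP $\phi$ of bounded width and depth $\mathcal O(K\log K)$, with error at most $C\|F\|_{C^k}K^{-2k/n}$. Put
\[
\ell_i(x)=\Lip(V)\,\sigma(\min\{x_i,1-x_i\}),
\]
or, if $V$ vanishes outside $Q_\mu$, put $\ell_i(x)=\Lip(V)\,\sigma(\min_j\min\{x_j,1-x_j\}-\mu)$. In either case $|V_i|\le\ell_i$ on $Q$. Hence $W_i=\min\{\ell_i,\max\{-\ell_i,\phi_i\}\}$ satisfies $|W_i-V_i|\le|\phi_i-V_i|$ on $Q$, and it vanishes wherever $\ell_i$ does. This step increases the width and depth by amounts depending only on $d$. So $W$ has $\mathcal O(K\log K)$ parameters, and we take for $K$ the integer part of a small multiple of $P/\log P$.
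\end{proof}

In the next lemma the error is estimated in the coordinates given by $h$, so the Lipschitz constant of $V$ plays no role. Such a change of coordinates is used for the same purpose in~\cite{LLZ}.

\begin{lemma}[Transfer to a Pair of Flows]\label{lem:transfer}
Let $Y$ be a tangent $L$-Lipschitz field on $Q$, with $L\ge1$, and let $E_t$ be its time-$t$ map. Let $h$ be a $C^1$-diffeomorphism of $Q$ such that $h$ and $h^{-1}$ are $M$-Lipschitz, and put $V=(Dh)^{-1}(Y\circ h)$. If $W_1,W_2$ are tangent Lipschitz fields with $\|W_1-Y\|\le\delta$ and $\|W_2-V\|\le\delta$, then for $t\ge0$
\[
\|h^{-1}-\Flow(tW_2)\circ\Flow(-tW_1)\|\le M\|E_th-E_t\|+2M^2\delta e^{2Lt}.
\]
\end{lemma}

\begin{proof}
Gr\"onwall's inequality gives $\|\Flow(-tW_1)-E_{-t}\|\le\delta e^{Lt}$. If $\dot x=W_2(x)$, then $y=h(x)$ satisfies
\[
|\dot y-Y(y)|=|Dh(x)(W_2-V)(x)|\le M\delta .
\]
A second application of the inequality gives $\|\Flow(tW_2)-h^{-1}E_th\|\le M^2\delta e^{Lt}$. The map $h^{-1}E_th$ is $M^2e^{Lt}$-Lipschitz, so the composition of the two flows is within $2M^2\delta e^{2Lt}$ of $h^{-1}E_thE_{-t}$. Finally,
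\[
\|h^{-1}E_thE_{-t}-h^{-1}\|\le M\|E_thE_{-t}-\id\|=M\|E_th-E_t\|.\qedhere
\]
\end{proof}

\subsubsection{Decomposition}

Here $G=G(\R^d)$ and $\tau(x)=x+3e_1$. The first two lemmas are known. The first relies on Thurston's theorem, and it is the only deep input to the factorization in Theorem~\ref{thm:exact}.

\begin{lemma}[{\cite[Theorem~1.18]{BIP}; see also \cite{Tsuboi08}}]\label{lem:BIP}
If $U$ is an open ball, every element of $G(U)$ is a product of two commutators of elements of $G(U)$.
\end{lemma}

\begin{lemma}[{Telescoping; cf.\ \cite[Lemma~2.5]{BIP}}]\label{lem:telescope}
Let $T\in G$, and let $U$ be an open set such that $U,T(U),\dots,T^N(U)$ are pairwise disjoint. Write $u^{(j)}=T^juT^{-j}$. If $g_0,\dots,g_N\in G(U)$ satisfy $g_N\cdots g_0=\id$, then $T\prod_{j=0}^Ng_j^{(j)}=bTb^{-1}$ for some $b\in G$.
\end{lemma}

\begin{proof}
Put $p_0=\id$ and $p_{j+1}=g_jp_j$, so that $p_{N+1}=\id$. For $b=\prod_{j=0}^Np_j^{(j)}$ we have $T^{-1}bT=\prod_{j=0}^Np_{j+1}^{(j)}$. Factors with different superscripts commute, so
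\[
T^{-1}bTb^{-1}=\prod_{j=0}^N(p_{j+1}p_j^{-1})^{(j)}=\prod_{j=0}^Ng_j^{(j)}.\qedhere
\]
\end{proof}

\begin{lemma}[Normal Form]\label{lem:normal}
Let $f\in G$ with $f\ne\id$. Then $f$ or $f^{-1}$ is conjugate in $G$ to an element of $G(B_{20})$ that equals $\tau$ on $\oB_{11}$.
\end{lemma}

\begin{proof}
\emph{Rescaling.} Let $z$ be a boundary point of $\supp f$. Then $f(z)=z$ and $Df(z)=I$, and there are points $p_n\to z$ with $f(p_n)\ne p_n$. If $d=1$, pass to a subsequence and replace $f$ by $f^{-1}$ if necessary, so that $f(p_n)>p_n$. In every dimension there is now an orientation-preserving similarity $A_n$ with $A_n(0)=p_n$ and $A_n(3e_1)=f(p_n)$. Put $f_n=A_n^{-1}fA_n$.

The map $A_n^{-1}$ is a product of a translation, a rotation and a dilation, each of which is the flow of an affine field. Cutting these fields off far away gives an element of $G$ that agrees with $A_n^{-1}$ on $\supp f$. So $f_n$ is conjugate to $f$ in $G$.

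The ratio of $A_n$ tends to zero, so $A_n\to z$ locally uniformly. Hence $Df_n\to I$ and $D(f_n^{-1})\to I$ locally uniformly. Since $f_n(0)=3e_1$, it follows that $f_n^{\pm1}\to\tau^{\pm1}$ in $C^1$ on compact sets.

\emph{Straightening.} Let $\chi\in C^\infty(\R)$ vanish on $(-\infty,1]$ and equal one on $[2,\infty)$. Define
\[
w_n(x)=x+\chi(x_1)\big(f_n\tau^{-1}(x)-x\big),
\]
and for each $j\in\mathbb Z$ put
\[
u_n=f_n^{\,j}\,w_n\,\tau^{-j}\quad\text{on }\{3j\le x_1\le3j+3\}.
\]
Where $|x_1-3j|\le1$, both adjacent formulas equal $f_n^{\,j}\tau^{-j}$. So $u_n$ is a smooth map of $\R^d$. It satisfies $u_n\tau=f_nu_n$, and $u_n\to\id$ in $C^1$ on compact sets.

Let $\beta\in C_c^\infty(\R^d)$ equal one on $\oB_{14}$. Fix $n$ so large that $\beta\cdot(u_n-\id)$ is $\frac12$-Lipschitz. Then $u=\id+\beta\cdot(u_n-\id)$ lies in $G$, by the linear isotopy. For $x\in\oB_{11}$ both $x$ and $\tau(x)$ lie in $\oB_{14}$, so $f_nu(x)=u\tau(x)$. Thus $\tilde f=u^{-1}f_nu$ equals $\tau$ on $\oB_{11}$.

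\emph{Compressing the support.} We have $\tilde f\in G(B_R)$ for some $R>20$. Choose a radial map $v\in G$ that is the identity on $\oB_{14}$ and sends $B_R$ into $B_{20}$. Then $v\tilde fv^{-1}$ has the required properties.
\end{proof}

\begin{lemma}[The Model Flow]\label{lem:model}
Let $\theta:[0,\infty)\to[0,1]$ be smooth and nondecreasing, zero exactly on $[0,10]$, and equal to one on $[11,\infty)$. Let $X$ be a smooth compactly supported field with
\[
X(x)=-e_1-\theta(|x|)\,x\qquad\text{on }B_{21},
\]
and put $T=\Flow(X)$. There are a point $q\in\oB_{14}$, a number $\kappa<1$ and an integer $m\ge1$ such that:
\begin{enumerate}
\item[(a)] $T(x)=x-e_1$ on $\oB_9$;
\item[(b)] $T(\oB_{20})\subset\oB_{11}$;
\item[(c)] $|\tau T(x)-q|\le\kappa|x-q|$ on $\oB_{20}$;
\item[(d)] the points $T^j(q)$, $0\le j\le m+7$, are distinct, and they lie in $B_5$ for $m\le j\le m+7$.
\end{enumerate}
\end{lemma}

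\begin{proof}
Part (a) holds because $X=-e_1$ on $\oB_{10}$. Where $11\le|x|\le20$, trajectories satisfy $\frac{d}{dt}|x|\le1-|x|\le-10$. So $\oB_{11}$ and $\oB_{20}$ are forward invariant, and (b) follows.

On the axis $x=ue_1$, $|u|\le20$, the equation is $\dot u=-1-\theta(|u|)u$. By (b), $\tau T$ maps this segment into its part $|u|\le14$, so it has a fixed point $q=q_1e_1$ there. The interval $[-20,10]$ is forward invariant, and $\dot u\ge-1$ on it. Since $T(q)=q-3e_1$, we must have $q_1>10$. The trajectory of $q$ moves to the left with speed at least one on $[-10,20]$, and exactly one on $[-10,10]$. At some integer time $m\ge1$ it therefore lies in $(3,4]$, and seven time units later it lies in $(-4,-3]$. This proves (d).

For (c), let $x,y\in\oB_{20}$, and write $\theta_x=\theta(|x|)$ and $\theta_y=\theta(|y|)$. Since $\theta$ is nonnegative and nondecreasing,
\[
-2\langle X(x)-X(y),x-y\rangle
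=(\theta_x+\theta_y)|x-y|^2+(\theta_x-\theta_y)(|x|^2-|y|^2)
\ge\theta_y|x-y|^2 .
\]
Integrate this along the trajectory of $x$ and the trajectory $y(t)$ of $q$. We obtain
\[
|T(x)-T(q)|\le\kappa|x-q|,\qquad\kappa=\exp\Big(-\frac12\int_0^1\theta(|y(t)|)\,dt\Big).
\]
Here $\kappa<1$ because $|q|>10$. Since $\tau$ is an isometry and $\tau T(q)=q$, this is (c).
\end{proof}

\section{Positive Result Lemma for the Cube Case}

For $0<\varepsilon<1/3$ define $z^\varepsilon:Q\to[0,1]^d$ by $z_i^\varepsilon(x)=\min\{x_i/\varepsilon,\,(1-x_i)/\varepsilon,\,1\}$.

\begin{lemma}[Straightening Near the Facets]\label{lem:collar}
Let $g$ be a smooth diffeomorphism of $Q$ that maps each facet onto itself. There are constants $M\ge1$ and $c,\lambda\in(0,1)$, and smooth maps $H:[0,1]^{2d}\to Q$ and $J:[0,1]^{2d}\to\R^{d\times d}$, such that for all small $\varepsilon$ the map $h(x)=H(x,z^\varepsilon(x))$ has the following properties:
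\begin{enumerate}
\item[(a)] $\|h-g\|\le M\varepsilon$, and $h_i(x)=x_i$ whenever $\min\{x_i,1-x_i\}\le\lambda\varepsilon$;
\item[(b)] $h$ is smooth, $Dh(x)=J(x,z^\varepsilon(x))$, and $\det Dh\ge c$;
\item[(c)] $h$ is a diffeomorphism of $Q$ that maps each facet onto itself, and $h$ and $h^{-1}$ are $M$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g_i(x)-x_i$ vanishes when $x_i\in\{0,1\}$, so it equals $x_i(1-x_i)\psi_i(x)$ with $\psi_i$ smooth on $Q$. When $x_i\in\{0,1\}$, the $i$th row of $Dg(x)$ is a multiple of $e_i^\top$. The multiple is nonnegative because $0\le g_i\le1$, and nonzero because $Dg$ is invertible. In particular $\det Dg>0$ at a vertex, and hence on all of $Q$.

Put $J_0(x,w)=I+\diag(w)(Dg(x)-I)$, and consider the compact set
\[
\Sigma=\{(x,w)\in Q\times[0,1]^d:\ x_i(1-x_i)(1-w_i)=0\text{ for all }i\}.
\]
On $\Sigma$, each row of $J_0$ is a positive multiple of the same row of $Dg$. So there is $c\in(0,1)$ such that $\det J_0\ge2c$ on a neighbourhood of $\Sigma$ in $Q\times[0,1]^d$.

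Fix a smooth function $\omega$ with $\omega(u)=1-u$ on $[0,\frac13]$ and $\omega(u)=-u$ on $[\frac23,1]$. For every $\gamma>0$ there are $\lambda\in(0,\frac12)$ and a smooth $\chi:[0,1]\to[0,1]$ such that $\chi=0$ on $[0,\lambda]$, $\chi=1$ on $[\frac12,1]$, and $|u\chi'(u)|\le\gamma$. To see this, take a cutoff in the variable $\log u$ with slope at most $\gamma$. Define
\begin{align*}
H_i(x,z)&=x_i+\chi(z_i)\,(g_i(x)-x_i),\\
J(x,z)&=J_0\big(x,(\chi(z_i))_i\big)+\diag\big(z_i\chi'(z_i)\,\omega(x_i)\,\psi_i(x)\big)_i .
\end{align*}
We fix $\gamma$ so small that the last term changes the determinant by at most $c$. This is possible because $J_0$, $\omega$ and the $\psi_i$ are bounded.

Part (a) holds because $h_i=g_i$ unless $x_i(1-x_i)\le\varepsilon$. The function $\chi(z_i^\varepsilon(x))$ is smooth, since $\chi$ is constant near $1$, and differentiation gives the formula for $Dh$. The point $(x,(\chi(z_i^\varepsilon(x)))_i)$ is within $\sqrt d\,\varepsilon$ of $\Sigma$: move each $x_i$ with $z_i^\varepsilon(x)<1$ to the nearer of $0$ and $1$. This proves (b) for small $\varepsilon$.

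The value $h_i(x)$ is a convex combination of $x_i$ and $g_i(x)$. So it equals $0$ exactly when $x_i=0$, and it equals $1$ exactly when $x_i=1$. Hence $h:\Omega\to\Omega$ is a proper local diffeomorphism. It is therefore a covering map, and so a diffeomorphism, as $\Omega$ is simply connected. By (b), $Dh$ and $(Dh)^{-1}$ are bounded independently of $\varepsilon$. Since $\Omega$ is convex, $h$ and $h^{-1}$ are uniformly Lipschitz on it. Both bounds extend to $Q$ by continuity, which proves (c).
\end{proof}

\end{document}
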